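# A SHORT PROOF OF ALMOST SURE CONVERGENCE OF KERNEL REGRESSION ESTIMATES WITH NON-VANISHING BANDWIDTH FOR BOUNDED STABLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernyshov's theorem on recursive kernel regression from dependent data is given an elementary proof. The data come from a bounded, uniformly exponentially stable system driven by independent noise. The bandwidth tends to a positive limit $h$, at which the mean kernel weight is positive. Almost sure convergence is proved for continuous kernels when the kernel-weighted expectations converge, and for almost everywhere continuous kernels when the observations converge in law and the limiting regressor has a density. As $h\to0$, the limit tends to the regression wherever the regression and the density are continuous and the density is positive. The ordinary differential equation method is replaced by a restart of the system, after which the strong law for bounded independent variables suffices. Examples show that the loosest readings of the original statement, such as the one admitting every Borel kernel, are false.

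**Keywords:** Almost sure convergence, Dependent data, Exponential stability, Kernel regression, Recursive estimation.

## 1. PROBLEM STATEMENT

Consider the system

$$x[t]=\Xi(t;x[t-1],e[t]),\qquad t=1,2,\dots, \tag{1}$$

where the $e[t]$ are mutually independent and the Borel function $\Xi$ takes its values in a set $S\subset[-B,B]^N$. The system is exponentially stable: there are $C<\infty$ and $\lambda\in(0,1)$ such that any two solutions which lie in $S$ at a time $s$, and are driven by the same noise afterwards, satisfy

$$\|x[t]-x'[t]\|\le C\lambda^{t-s},\qquad t>s. \tag{2}$$

Let $Y[t]$ and $U[t]$ be two components of $x[t]$. The regression of the first on the second is estimated at a fixed point $X$ by

$$\hat m[t]=\hat m[t-1]+\frac{w[t]}{R[t]}\bigl(Y[t]-\hat m[t-1]\bigr),\qquad R[t]=R[t-1]+w[t], \tag{3}$$

$$w[t]=h[t]^{-a}K\!\left(\frac{X-U[t]}{h[t]}\right). \tag{4}$$

Here $0/0=0$, and the initial values $\hat m[0]$ and $R[0]\ge0$ are arbitrary. The choices $a=1$ and $a=0$ give the two algorithms of Chernyshov (n.d.), called the source paper below. The positive numbers $h[t]$ and the bounded Borel kernel $K\ge0$ satisfy

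$$h[t]\to h>0,\qquad \int K(v)\,dv>0,\qquad \lim_{|v|\to\infty}|v|K(v)=0. \tag{5}$$

The target is the function $m(u)=\mathbf M\{Y\mid U=u\}$, taken with $|m|\le B$. Here $\mathbf M$ denotes expectation, $(Y,U)$ is a random pair in $[-B,B]^2$, and $U$ has a density $p$. If the law of $(Y[t],U[t])$ does not depend on $t$, then $(Y,U)$ has that law. More generally, *either one* of the following conditions will suffice.

**(a)** $K$ is continuous and, for the given $X$ and bandwidth sequence,

$$\mathbf M\left\{Y[t]^bK\!\left(\frac{X-U[t]}{h[t]}\right)\right\}\to \mathbf M\left\{Y^bK\!\left(\frac{X-U}{h}\right)\right\},\qquad b=0,1. \tag{6}$$

**(b)** $K$ is continuous almost everywhere, and $(Y[t],U[t])\to(Y,U)$ in distribution.

*Remark.* The source paper leaves some hypotheses out of its statement. Its proof uses (6), which is its relation (17), as well as the density $p$ and a nonzero limiting denominator. It announces Borel kernels but treats only continuously differentiable ones. Thus (a) contains the case treated there, and (b) adds kernels with jumps, such as the rectangular one. The stability constant of that paper is read here as bounded over initial states in $S$. The Appendix shows that convergence can fail for an unbounded constant, and also for a kernel that is merely Borel.

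## 2. MAIN RESULT

Kernel regression goes back to Nadaraya (1964) and Watson (1964). Almost sure results for dependent data commonly assume mixing (Collomb and Härdle, 1986), or stationarity with a bound on another measure of dependence (Huang et al., 2014). A system satisfying (2) need not be strongly mixing (Andrews, 1984). The source paper therefore applies the ordinary differential equation (ODE) theorem of Ljung (1975), and then a lemma of Greblicki and Pawlak (1989). I know of no other published proof of its theorem.

Other available strong laws fall into two groups. The first needs structure that (1) may lack, such as time invariance (Györfi et al., 2023) or a Doeblin condition (Lau and Yano, 2026). The second quantifies the dependence, and then uses covariance bounds (Ljung, 1978), mixingale inequalities (McLeish, 1975; Hansen, 1991) or concentration inequalities (Kontorovich and Brockwell, 2014). None of these results is used below.

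Put

$$D_h(X)=\mathbf M\left\{K\!\left(\frac{X-U}{h}\right)\right\},\qquad \Phi_h(X)=\frac1{D_h(X)}\,\mathbf M\left\{YK\!\left(\frac{X-U}{h}\right)\right\}.$$

**Theorem.** *Let the system, the bandwidths, the kernel and the pair $(Y,U)$ be as in Section 1.*

*(i) Suppose that (a) or (b) holds and $D_h(X)>0$. Then, for both algorithms and all initial values, $\hat m[t]\to\Phi_h(X)$ with probability 1.*

*(ii) Suppose that $p$ and $m$ are continuous at $X$ and $p(X)>0$. Then $D_h(X)>0$ for all small $h$, and $\Phi_h(X)\to m(X)$ as $h\to0$.*

*(iii) Suppose that $K(v)\le H(|v|)$ for a nonincreasing integrable function $H$ on $[0,\infty)$. Then the conclusion of (ii) holds for almost every $X$ with $p(X)>0$, without continuity of $p$ or $m$.*

Parts (i) and (ii) are the theorem of the source paper with its hypotheses made explicit. That paper does not say at which points $X$ the limit in $h$ holds, so (iii) is added to cover the almost everywhere reading. It applies to all six kernels listed there. Under (5) alone that reading is false, as the Appendix shows.

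The idea of the proof is to replace each state by the one obtained on restarting the system $L$ steps earlier from a fixed point. By stability this changes little, and restarted states that are $L$ steps apart are exactly independent.

The individual devices are classical. Approximation by functions of finitely many inputs appears in Billingsley (1968, Section 21). Ljung (1978), the closest antecedent, expresses the stability of a system through approximations independent of the remote past. Splitting into residue classes is used by Hoeffding (1963). Step 3 below is the usual portmanteau argument, Step 4 adapts Bochner's argument as given by Parzen (1962), and (iii) is the standard argument for approximate identities (Stein, 1970, Chapter III). The contribution is to reduce the theorem to these devices.

## 3. THE THEOREM PROOF

The only strong law used is the classical one: *if $\xi_1,\xi_2,\dots$ are independent and uniformly bounded, then $n^{-1}\sum_{k\le n}(\xi_k-\mathbf M\xi_k)\to0$ almost surely.* It holds because the fourth moments of these averages are $O(n^{-2})$, hence summable.

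**Step 1. Solving the recursion.** By (3), $R[t]\hat m[t]=R[t-1]\hat m[t-1]+w[t]Y[t]$. Hence, whenever $R[t]>0$,

$$\hat m[t]=\frac{R[0]\hat m[0]+\sum_{s=1}^tf_1(W[s])}{R[0]+\sum_{s=1}^tf_0(W[s])}, \tag{7}$$

where

$$W[s]=(Y[s],U[s],h[s]),\qquad f_b(y,u,\eta)=\eta^{-a}y^bK\!\left(\frac{X-u}{\eta}\right).$$

The vectors $W[s]$ and $W=(Y,U,h)$ lie in the compact box $\Omega=[-B,B]^2\times[\inf_s h[s],\sup_s h[s]]$. Since $\inf_s h[s]>0$, both $f_b$ are bounded on $\Omega$. As $\mathbf Mf_0(W)=h^{-a}D_h(X)>0$, part (i) follows from (7) once it is shown that, for $f=f_0$ and $f=f_1$,

$$\frac1t\sum_{s=1}^tf(W[s])\to\mathbf Mf(W)\quad\text{almost surely}. \tag{8}$$

**Step 2. Restarting the system.** We claim that every continuous $f$ on $\Omega$ satisfies

$$\frac1t\sum_{s=1}^t\bigl(f(W[s])-\mathbf Mf(W[s])\bigr)\to0\quad\text{almost surely}. \tag{9}$$

Fix $x_*\in S$ and $\varepsilon>0$. For $s>L$, define $W'[s]$ in the same way as $W[s]$, but from the solution of (1) that starts at $x_*$ at time $s-L$. By (2), $\|W[s]-W'[s]\|\le C\lambda^L$. Since $f$ is uniformly continuous, $L$ can be fixed so that

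$$|f(W[s])-f(W'[s])|\le\varepsilon\qquad\text{for all }s>L. \tag{10}$$

The vector $W'[s]$ is a function of $e[s-L+1],\dots,e[s]$ only. So, within each residue class of $s$ modulo $L$, the bounded variables $f(W'[s])$ are independent. Applying the strong law to each of the $L$ classes and adding gives

$$\frac1t\sum_{s=L+1}^t\bigl(f(W'[s])-\mathbf Mf(W'[s])\bigr)\to0\quad\text{almost surely}.$$

By (10), the modulus of the average in (9) has upper limit at most $2\varepsilon$ almost surely. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves (9).

Under (a), each $f_b$ is continuous, and $\mathbf Mf_b(W[s])\to\mathbf Mf_b(W)$ by (6). Thus (9) gives (8), which proves (i) in this case.

**Step 3. Kernels with jumps.** Under (b), $W[s]\to W$ in distribution, so (9) gives (8) for every continuous function. Let $f$ be $f_0$ or $f_1$. It is almost surely continuous at $W$, because $(X-U)/h$ has a density. The functions

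$$g_n(z)=\sup_{z'\in\Omega}\bigl(f(z')-n\|z-z'\|\bigr)$$

are Lipschitz, satisfy $f\le g_n\le\sup_\Omega f$, and tend to $f$ at its continuity points. Therefore, almost surely,

$$\limsup_{t\to\infty}\frac1t\sum_{s=1}^tf(W[s])\le\inf_n\mathbf Mg_n(W)=\mathbf Mf(W),$$

where the equality follows by bounded convergence. The same bound for $-f$ gives (8). This completes (i).

**Step 4. Letting $h\to0$.** Assume the conditions of (ii). By Fatou's lemma,

$$\liminf_{h\to0}\frac{D_h(X)}h=\liminf_{h\to0}\int K(v)\,p(X-hv)\,dv\ge p(X)\int K(v)\,dv>0.$$

So $D_h(X)\ge ch$ for some $c>0$ and all small $h$. In the definition of $\Phi_h$, one may replace $Y$ by $m(U)$. Separating the events $|U-X|\le\delta$ and $|U-X|>\delta$ gives

$$|\Phi_h(X)-m(X)|\le\sup_{|u-X|\le\delta}|m(u)-m(X)|+\frac{2B}{ch}\sup_{|v|>\delta/h}K(v).$$

For fixed $\delta>0$, the last supremum is $o(h)$ by (5). Letting $h\to0$ and then $\delta\to0$ proves (ii).

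**The supplement (iii).** Let $g$ be $p$ or $mp$, and put

$$A(r)=\frac1r\int_{-r}^r|g(X-z)-g(X)|\,dz.$$

Lebesgue's differentiation theorem states that, for integrable $g$ and almost every $X$, $A(r)\to0$ as $r\to0$. At such a point $A$ is bounded, since also $A(r)\le\|g\|_1/r+2|g(X)|$.

Set $c_0=\sup K$ and $c_n=H(2^{n-1})$ for $n\ge1$. Then $K(v)\le\sum_n c_n\mathbf 1\{|v|\le2^n\}$ and $\sum_n2^nc_n<\infty$. By dominated convergence,

$$\int K(v)\,|g(X-hv)-g(X)|\,dv\le\sum_{n\ge0}2^nc_nA(2^nh)\to0.$$

After division by $h$, the numerator and denominator of $\Phi_h(X)$ therefore tend to $m(X)p(X)\int K$ and $p(X)\int K$, respectively. This proves (iii). ∎

## 4. CONCLUSIONS

Both algorithms compute a ratio of two time averages. For a bounded system satisfying (2), a restart reduces these to averages of independent variables. Steps 1, 2 and 4 replace the whole of the original argument, including the ODE theorem and the quoted kernel lemma. The kernel need not be differentiable, and the noise need not be bounded or identically distributed. The exponential rate is not needed either: Step 2 works with any uniform bound in (2) that tends to zero as $t-s\to\infty$.

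## APPENDIX. READINGS OF THE STATEMENT THAT FAIL

These examples are not used in the proof. They explain the form of the hypotheses. In the first two, $X=\frac12$, $h[t]\equiv1$ and $R[0]=0$.

**Example 1 (drifting laws, or an unbounded stability constant).** Let the $U[t]$ be independent and uniform on $[0,1]$. Let $K$ be smooth, compactly supported and equal to 1 on $[-1,1]$. Then $\hat m[t]$ is the arithmetic mean of $Y[1],\dots,Y[t]$. Equation (1) allows $Y[t]$ to be any deterministic sequence of zeros and ones, so some condition such as (6) is needed.

Now let $\sigma[t]$ be independent fair signs, independent of the $U[t]$. Take $Y[0]=0$ and, with values in $(-1,1)$, put

$$Y[t]=\begin{cases}(1-\delta_n)\sigma[t],&t=n!,\ n\ge2,\\ Y[t-1]\,|Y[t-1]|,&\text{otherwise}.\end{cases}$$

Choose $\delta_n>0$ so small that $|Y[t]|\ge1-1/n$ for $n!\le t<(n+1)!$. Both (a) and (b) hold, with $m\equiv0$. Solutions starting from $y$ and $y'$ at time $s$ differ by at most

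$$|y|^{2^{t-s}}+|y'|^{2^{t-s}}\le C(y,y')\,2^{-(t-s)},$$

where $C(y,y')$ is finite but unbounded. Yet $\hat m[(n+1)!-1]-\sigma[n!]\to0$, so the estimate diverges almost surely.

**Example 2 (a Borel kernel).** Cut time into consecutive blocks ending at $1!,2!,3!,\dots$. Group these into consecutive epochs $r=3,4,\dots$, where epoch $r$ has $2^r$ blocks, numbered $k=0,\dots,2^r-1$. Let $T_r$ be the last time in epoch $r$, and put $N_r=2^{T_r}$. Write $\langle\cdot\rangle$ for the fractional part.

Let $z[0],e[1],e[2],\dots$ be independent and uniform on $[0,1)$. In block $k$ of epoch $r$, put

$$z[t]=\frac{\langle z[t-1]\rangle}2,\qquad Y[t]=U[t]=\frac{\lfloor N_re[t]\rfloor+\langle2^tz[t]+k2^{-r}\rangle}{N_r}.$$

Every solution has $|U[t]-e[t]|\le2^{-t}$, so (2) holds with $\lambda=\frac12$. Since $2^tz[t]=z[0]$, each $U[t]$ is exactly uniform, and $m(u)=u$ on $[0,1]$. Define

$$F=\bigcup_{r\ge3}\{u\in[0,1):\langle N_ru\rangle<2^{-r}\},\qquad G=[0,\tfrac12)\cup F,\qquad K(v)=\mathbf 1_G(\tfrac12-v).$$

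The set $F$ has measure at most $\frac14$, the kernel satisfies (5), and $w[t]=\mathbf 1_G(U[t])$.

In each epoch some $k$ has $\langle z[0]+k2^{-r}\rangle<2^{-r}$, and all weights in that block equal 1. The block ending at $n!$ fills a fraction $1-1/n$ of the time up to $n!$. Also $t^{-1}\sum_{s\le t}U[s]\to\frac12$ almost surely. Hence $\hat m[t]\to\frac12$ along the ends of these blocks.

If $\hat m[t]$ converged almost surely, the bounded variables

$$\frac{R[t]}t\left(\hat m[t]-\tfrac12\right)=\frac1t\sum_{s=1}^t\left(U[s]-\tfrac12\right)\mathbf 1_G(U[s])$$

would therefore tend to zero, and so would their expectations. But each expectation equals $-\int_{[1/2,1)\setminus F}(u-\frac12)\,du<0$, a contradiction.

**Example 3 (almost every $X$ under (5) alone).** For related necessity results at Lebesgue points, see Cerdà and Sueiro (1983). Let $d(v)$ be the distance from $v$ to the integers. Put

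$$K(v)=\frac{\max\{0,\,1-d(v)\ln|v|\}}{|v|\ln|v|}\quad\text{for }|v|\ge9.5,$$

and $K(v)=0$ otherwise. This kernel is continuous and satisfies (5). It is integrable, since its peaks at $\pm n$ have area $O(1/(n\ln^2n))$.

Let $q_n$ be the uniform density on $E_n=\bigcup_{j=1}^{2n}[j/n,\ j/n+n^{-3}]$, and let $Q=\lceil8\ln n\rceil$. For $X\in(0,1)$, the pigeonhole principle gives an integer $k$ with $1\le k\le Q$ and $d(knX)\le1/Q$. Set $h=1/(kn)$.

Suppose that $n\ge2Q$ and that $u$ lies in the interval numbered $j=\lceil nX\rceil+l$, where $10\le l\le n$. Then $v=(X-u)/h$ satisfies $d(v)\le2/Q$ and $10\le|v|\le2kl\le n^2$. Thus $d(v)\ln|v|\le\frac12$ and $K(v)\ge1/(4kl\ln(2Ql))$. Consequently,

$$\frac1h\int K\!\left(\frac{X-u}h\right)q_n(u)\,du\ge\frac18\sum_{l=10}^n\frac1{l\ln(2Ql)}\ge\frac{\ln\ln(2Qn)-\ln\ln(20Q)}8=:\alpha_n,$$

and $\alpha_n\to\infty$.

Choose $n_r$ so that $2^{-r}\alpha_{n_r}\to\infty$ and $E=\bigcup_{r\ge2}E_{n_r}$ has measure less than $\frac12$. Take independent observations with

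$$p=\tfrac12\mathbf 1_{(0,1)}+\sum_{r\ge2}2^{-r}q_{n_r},\qquad Y=\mathbf 1_E(U).$$

For every $X\in(0,1)$, the quantity $h^{-1}\mathbf M\{YK((X-U)/h)\}$ is unbounded as $h\to0$, while $h^{-1}\mathbf M\{(1-Y)K((X-U)/h)\}\le\frac12\int K$. Hence $\limsup_{h\to0}\Phi_h(X)=1$. However, $m=0$ on $(0,1)\setminus E$, a set of measure greater than $\frac12$.

## REFERENCES

Andrews, D.W.K. (1984). "Non-strong mixing autoregressive processes", *J. Appl. Probab.*, **21**, pp. 930-934.

Billingsley, P. (1968). *Convergence of Probability Measures*, Wiley, New York.

Cerdà, J.L. and J.M. Sueiro (1983). "Approximate identities and convergence at Lebesgue points", *Rend. Circ. Mat. Palermo*, **32**, pp. 5-12.

Chernyshov, K. (n.d.). "Almost sure convergence under estimating conditional mean based on dependent data", Institute of Control Sciences, Moscow.

Collomb, G. and W. Härdle (1986). "Strong uniform convergence rates in robust nonparametric time series analysis and prediction: Kernel regression estimation from dependent observations", *Stochastic Processes Appl.*, **23**, pp. 77-89.

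Greblicki, W. and M. Pawlak (1989). "Recursive nonparametric identification of Hammerstein systems", *J. Franklin Institute*, **326**, pp. 461-481.

Györfi, L., A. Lovas and M. Rásonyi (2023). "On the strong stability of ergodic iterations", arXiv:2304.04657.

Hansen, B.E. (1991). "Strong laws for dependent heterogeneous processes", *Econometric Theory*, **7**, pp. 213-221.

Hoeffding, W. (1963). "Probability inequalities for sums of bounded random variables", *J. Amer. Statist. Assoc.*, **58**, pp. 13-30.

Huang, Y., X. Chen and W.B. Wu (2014). "Recursive nonparametric estimation for time series", *IEEE Trans. Information Theory*, **60**, no. 2, pp. 1301-1312.

Kontorovich, A. and A. Brockwell (2014). "A strong law of large numbers for strongly mixing processes", *Commun. Statist. Theory and Meth.*, **43**, pp. 3777-3796.

Lau, A. and K. Yano (2026). "The law of large numbers for time-inhomogeneous Markov chains under general conditions", arXiv:2603.17422.

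Ljung, L. (1975). "Theorems for the asymptotic analysis of recursive stochastic algorithms", Report 7522, Department of Automatic Control, Lund Institute of Technology.

Ljung, L. (1978). "Convergence analysis of parametric identification methods", *IEEE Trans. Automatic Control*, **AC-23**, pp. 770-783.

McLeish, D.L. (1975). "A maximal inequality and dependent strong laws", *Ann. Probab.*, **3**, pp. 829-839.

Nadaraya, E.A. (1964). "On estimating regression", *Theor. Probability Appl.*, **9**, pp. 141-142.

Parzen, E. (1962). "On estimation of a probability density function and mode", *Ann. Math. Statist.*, **33**, pp. 1065-1076.

Stein, E.M. (1970). *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press.

Watson, G.S. (1964). "Smooth regression analysis", *Sankhyā, Ser. A*, **26**, pp. 359-372.
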